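\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cube}{\{0,1\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathfrak M}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large The Complexity of Realizable Transductive Learning\\
with ERM for Every Monotone Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that predicts $T$ labels generated by one of $N$ hypotheses needs only $\log_2N$ mistakes when it can inspect the class. Wu recently proved that, for $N=2^{\lfloor T^\beta\rfloor}$, polynomially many weighted empirical risk minimization (ERM) queries leave it with $\Theta(\sqrt{T\log N})$ mistakes. Weighted ERM optimizes a linear objective. \emph{Is the barrier caused by linearity, or by risk minimization itself?} We let the oracle minimize any loss that does not decrease when one more example is misclassified, and determine the optimal mistake bound up to constant factors for every $\beta\in(0,1)$. The square-root lower bound holds against all such losses exactly when $\beta>1/3$. Below this threshold the rate has infinitely many phase transitions, at $\beta=1/3,1/7,1/15,\ldots$, and always remains polynomially larger than $\log N$. For $\log N=\lfloor(\log T)^2\rfloor$ it is $(\log T)^{(1+o(1))\log\log T}$. The lower bound hides entire subcubes behind secret comparison sets. The matching learner rests on a \emph{localization lemma}: a suitably sampled part of the version space is unlikely both to survive a stretch of labels and to contain a hypothesis that errs often on that stretch.
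\end{abstract}

\section{Introduction}\label{sec:intro}

A transductive online learner sees all $T$ instances at the outset and then predicts their binary labels in order, receiving each label after predicting it. A hypothesis matters only through its \emph{trace}, the vector of its $T$ labels. We therefore consider a class $\HH\subseteq\cube^T$ of at most $N$ traces, one of which, the target $h^\star$, supplies the labels. Given $\HH$, halving makes at most $\log N$ mistakes \citep{littlestone}. Here and below, $\log$ has base two.

\citet{wu} showed that this guarantee is lost when $\HH$ is accessible only through weighted ERM. For $N=2^{\lfloor T^\beta\rfloor}$, every learner making polynomially many queries can be forced to make $\Omega_\beta(\sqrt{T\log N})$ expected mistakes. Random playout attains this rate even as a regret bound, without realizability \citep{cs}.

Wu's proof uses the fact that the empirical risk is a sum over examples. Many training criteria are not sums. Examples include the $F_1$ and Jaccard losses, worst-group error, distributionally robust risks, and the false-negative rate under a cap on false positives. These criteria share a weaker property: an additional error never helps.

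\emph{Does the square-root lower bound extend to every loss with this property?} We show that it does precisely when $\beta>1/3$, and we find the rate that replaces it for every smaller $\beta$.

\paragraph{The monotone-loss oracle.}
A query consists of reference labels $y\in\cube^T$ and a coordinatewise nondecreasing function $\ell:\cube^T\to\RR$. The answer is the lexicographically first trace in
\begin{equation}\label{eq:oracle}
  \operatorname*{arg\,min}_{h\in\HH}\ \ell(h\oplus y),
\end{equation}
where $h\oplus y$ indicates the examples that $h$ misclassifies. Both $y$ and $\ell$ may change from query to query, and neither the precision nor the complexity of $\ell$ is restricted. Wu's query $\max_h w\cdot h$ is the case $y_t=\mathbf 1\{w_t>0\}$ and $\ell(e)=\sum_t|w_t|e_t$.

\paragraph{The main result.}
Let $\MM(T,N,Q)$ be the optimal worst-case expected number of mistakes of a randomized learner making at most $Q$ queries to \eqref{eq:oracle}.

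\begin{theorem}[Optimal rate for monotone losses]\label{thm:main}
Fix $\beta\in(0,1)$ and $C\ge3$. Let $N=2^{\lfloor T^\beta\rfloor}$ and $J=\lfloor\log(1+1/\beta)\rfloor$. As $T\to\infty$,
\begin{equation}\label{eq:main}
  \MM(T,N,T^C)=\Theta_{\beta,C}\left(
  \log N\,\Bigl(\frac{\log N}{\log T}\Bigr)^{J-2}
  \Bigl(\frac{T\log N}{(\log T)^2}\Bigr)^{2^{-J}}\right).
\end{equation}
In particular, $\MM(T,N,T^C)=\Theta(\sqrt{T\log N})$ if and only if $\beta>1/3$.
\end{theorem}

The first three regimes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccl}
range & $J$ & optimal number of mistakes\\\hline
$1/3<\beta<1$ & 1 & $T^{1/2}(\log N)^{1/2}$\\
$1/7<\beta\le1/3$ & 2 & $T^{1/4}(\log N)^{5/4}(\log T)^{-1/2}$\\
$1/15<\beta\le1/7$ & 3 & $T^{1/8}(\log N)^{17/8}(\log T)^{-5/4}$
\end{tabular}
\end{center}
The exponent of $T$ in \eqref{eq:main} is $(J-1)\beta+(1+\beta)2^{-J}$, which exceeds $\beta$. Thus no choice of monotone losses recovers halving. For $\beta>1/3$, the theorem strengthens Wu's lower bound from linear losses to all monotone ones. For $\beta\le1/3$, it shows that this strengthening is false. Theorem~\ref{thm:small} treats much smaller classes, and Remark~\ref{rem:budget} treats larger budgets.

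As in \citet{wu}, we count queries and do not charge for computation. The losses used by our learner have descriptions of $O(T\log T)$ bits, but we do not claim that they can be evaluated efficiently.

\paragraph{How the proof works.}
Write $n=\log N$ and let $q$ be of order $\log Q$. When $T\ge n^3/q^2$, both bounds follow the recurrence
\begin{equation}\label{eq:recurrence}
  M(T)\ \approx\ \frac nq\,M\Bigl(q\sqrt{T/n}\Bigr).
\end{equation}
For $n\le T\le n^3/q^2$, they give $M(T)\approx\sqrt{Tn}$.

The lower bound uses Wu's composition, which embeds an $r$-round problem into $D$ random-looking rounds and conceals it behind a comparison set. Against a monotone loss, the best point of a subcube is one explicit corner. This lets us conceal the whole subcube containing the embedded problem, using $2^{O(q+r^2/D)}$ comparison traces. With $D=r^2/q$, each concealed problem costs $O(q)$ bits of class size. We can afford about $n/q$ of them, and they occupy $T=nr^2/q^2$ rounds. Solving for $r$ gives \eqref{eq:recurrence}.

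The learner draws random reference labels and samples a set of examples on which some surviving hypothesis matches them. We call the hypotheses that do so a \emph{cell}. A halving argument shows that $O(n/q)$ batches of $2^{O(q)}$ cells suffice to cover all rounds. A cell may have large diameter. The localization lemma shows, however, that its diameter on the rounds it survives is typically only $O(q\sqrt{T/n})$. Recursing inside the cells gives \eqref{eq:recurrence} again.

\paragraph{Related work.}
The closest result is that of \citet{wu}. We take from it the random embedding, the two-branch class, and the three-part analysis in Section~\ref{sec:composition}. Its density bound and its public comparison sets rely on linearity, and we replace both. Section~\ref{sec:related} credits the other tools we use.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:hiding}--\ref{sec:recursion} prove the lower bound, and Sections~\ref{sec:cells}--\ref{sec:learner} construct the learner. Section~\ref{sec:rates} combines them.

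\section{Model and parameters}\label{sec:model}

\paragraph{Protocol.}
The class $\HH$ and target $h^\star\in\HH$ are fixed in advance. The learner knows $T$ and $N$ and may query adaptively before each prediction. We require its budget to hold on every sequence of labels and answers, which can always be arranged by truncation. For $I\subseteq[T]$, let $\dist_I$ be Hamming distance on $I$. A \emph{subcube} is obtained by fixing some coordinates.

\paragraph{Objectives and ties.}
Call $f:\cube^T\to\RR$ a \emph{monotone objective with reference $y$} if $f(h)=\ell(h\oplus y)$ for a nondecreasing $\ell$. Call it \emph{strict} if it is also injective. A strict objective has a unique minimizer over every nonempty class.

\begin{lemma}[Restrictions and ties]\label{lem:basic}
Let $f$ be a monotone objective and $P$ a subcube. One strict query decides whether $\HH\cap P$ is empty and, if it is not, finds a minimizer of $f$ over $\HH\cap P$. The answer of \eqref{eq:oracle} to $f$ can be computed with $T+1$ strict queries.
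\end{lemma}

\begin{proof}
Let $h^P$ be $h$ with the coordinates fixed by $P$ overwritten. For $\Lambda>\max f-\min f$, put $g(h)=f(h^P)+\Lambda\dist_{[T]}(h,h^P)$. This objective is monotone with reference $y^P$. It equals $f$ on $P$ and exceeds $\max f$ elsewhere. Adding $\delta\sum_t2^{-t}(h\oplus y^P)_t$ for a small enough $\delta>0$ makes it strict and preserves its strict comparisons. This proves the first claim.

For the second, find the minimum value of $f$ over $\HH$. Then fix the bits in order, choosing $0$ whenever the resulting subcube still contains a minimizer.
\end{proof}

\paragraph{Distributional lower bounds.}
For a distribution $\DD$ over pairs $(\HH,h^\star)$, let $L_Q(\DD)$ be the infimum of the expected number of mistakes over learners that know $\DD$ and make at most $Q$ \emph{strict} queries. If $\DD$ has horizon at most $T$ and class sizes at most $N$, then
\begin{equation}\label{eq:yao}
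  \MM(T,N,Q)\ \ge\ L_{(T+1)Q}(\DD).
\end{equation}
Indeed, pad all traces with zeros, apply Lemma~\ref{lem:basic}, restrict each query to the original coordinates, and average over $\DD$.

\paragraph{The rate.}
Let $N=2^n$, where $T,n,q$ are integers with $\log T\le n\le T$ and $1\le q\le n/2$. Put $k=n/q$. Define the integer $J\ge1$ and the real number $\kappa\in[1,k)$ by
\begin{equation}\label{eq:J}
  k^{2^J}\le k^2T/n<k^{2^{J+1}},\qquad
  \kappa=k^{-1}(k^2T/n)^{2^{-J}}.
\end{equation}
Both constructions have $J$ levels, with scales
\begin{equation}\label{eq:tau}
  \tau_1=\kappa^2,\qquad \tau_j=k^2\tau_{j-1}^2\quad(2\le j\le J).
\end{equation}
By induction $\tau_j=\kappa^{2^j}k^{2^j-2}$, so $\tau_J=T/n$. The rate that we prove is
\begin{equation}\label{eq:R}
  R(T,n,q):=nk^{J-1}\kappa
  =\min_{j\ge1}\ nk^{j-2}(k^2T/n)^{2^{-j}}.
\end{equation}
The equality follows from \eqref{eq:J} by comparing consecutive terms of the minimum.

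\section{Random subcubes under a monotone loss}\label{sec:hiding}

Fix $1\le r\le D$. Draw a uniform $r$-subset $S\subseteq[D]$ and an independent uniform $X\in\cube^D$. For $x\in\cube^r$, let $E(x)$ equal $X_S\oplus x$ on $S$, listed in increasing order, and $X$ elsewhere. This is Wu's embedding. Its range $\Sigma=E(\cube^r)$ is a random subcube.

Call $A\subseteq\cube^D$ a \emph{lower set} if there is a $y$ such that $z\in A$ and $z'\oplus y\le z\oplus y$ imply $z'\in A$. Sublevel sets of monotone objectives are lower sets. Let $\mu$ be the uniform measure on $\cube^D$.

\begin{lemma}[Hiding a subcube]\label{lem:hiding}
For every fixed lower set $A$,
\[
  \PP(\Sigma\cap A\ne\varnothing)\ \le\ e^{r^2/(2D)}\sqrt{\mu(A)}.
\]
\end{lemma}

\begin{proof}
Let $Y$ agree with $y$ on $S$ and with $X$ elsewhere. Then $\Sigma$ meets $A$ exactly when $Y\in A$. The density of $Y$ with respect to $\mu$ is $\psi(z)=\EE_S[2^r\mathbf 1\{z_S=y_S\}]$. For an independent copy $S'$ of $S$,
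\[
  \EE_\mu\psi^2=\EE\,2^{|S\cap S'|}
  =\EE_S\sum_{U\subseteq S}\PP(U\subseteq S')
  \le(1+r/D)^r\le e^{r^2/D},
\]
because $\PP(U\subseteq S')\le(r/D)^{|U|}$. Now apply Cauchy--Schwarz to $\EE_\mu[\psi\mathbf 1_A]$.
\end{proof}

\section{Composition with a secret comparison set}\label{sec:composition}

The comparison set cannot be public here. A learner that knew it could penalize exactly those traces whose error set contains the error set of a comparison trace. We therefore sample it as part of the hidden instance.

Let $\DD_L$ and $\DD_R$ have horizons $s\ge0$ and $r\ge1$. Independently draw $(G,u)\sim\DD_L$, $(F,v)\sim\DD_R$, an embedding $E$ into $\cube^D$, and $m$ uniform points of $\cube^D$, which form the set $\CC$. Let $\DD_L\star\DD_R$ be the law of
\begin{equation}\label{eq:compose}
  \HH=(G\times\CC)\cup(\{u\}\times E(F)),\qquad h^\star=(u,E(v)).
\end{equation}
Its horizon is $s+D$, and $|\HH|\le m|G|+|F|$.

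\begin{lemma}[Composition for monotone losses]\label{lem:compose}
Let $a\ge1$ be an integer with $Q\le2^a$, $s+D\le2^a$ and $r^2\le aD$. If $m=2^{16a}$, then
\[
  L_Q(\DD_L\star\DD_R)\ \ge\ L_Q(\DD_L)+L_Q(\DD_R)-4^{-a}.
\]
\end{lemma}

\begin{proof}
Fix a learner making at most $Q$ strict queries. Call the first $s$ rounds the prefix.

\smallskip\noindent\emph{Part I: answering from the first branch.}
In the \emph{reference run}, the prefix labels are $u$ and every query is answered from $G\times\CC$. For a strict objective $f$, the function
\[
  f_L(x)=\min_{c\in\CC}f(x,c)
\]
is again strict. It is a minimum of objectives that are monotone with the same reference, and it is injective because $f$ is. A learner for $\DD_L$ can thus draw $\CC$ itself and reproduce each answer with one query. Hence the reference run makes at least $L_Q(\DD_L)$ expected mistakes in the prefix.

\smallskip\noindent\emph{Part II: comparing with the actual run.}
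Condition on $(G,u)$ and the learner's random tape. Each prefix query is now a function of the earlier answers. Over all possible answer sequences, these queries form a family $\mathcal F$ that does not depend on $\CC$ or $E$, and
\[
  |\mathcal F|\le\sum_{0\le i<Q}2^{(s+D)i}\le2^{4^a}.
\]
For $f\in\mathcal F$, consider the lower set
\[
  A_f=\Bigl\{z\in\cube^D:f(u,z)<\min_{c\in\CC}f(u,c)\Bigr\}.
\]
Put $\varepsilon=2\cdot4^a/m=2^{1-14a}$, and order $\cube^D$ by $f(u,\cdot)$. If $\mu(A_f)\ge\varepsilon$, then $\CC$ misses the shortest initial segment of measure at least $\varepsilon$. This has probability at most $e^{-\varepsilon m}$. Therefore $\mu(A_f)<\varepsilon$ for all $f\in\mathcal F$, except with probability at most $2^{4^a}e^{-2\cdot4^a}\le2^{-4a}$.

Fix a set $\CC$ with this property. The prefix queries of the reference run are now fixed, while $E$ keeps its original law. If the true answer to such a query $f$ differs from its reference answer, a point of $\{u\}\times E(F)$ beats all of $\{u\}\times\CC$. In that case $\Sigma$ meets $A_f$. By Lemma~\ref{lem:hiding}, this happens for some prefix query with probability at most
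\[
  Qe^{a/2}\sqrt\varepsilon\ \le\ 2^{2a+1/2-7a}\ \le\ 2^{-4a}.
\]
Otherwise, induction on the queries shows that the two runs coincide throughout the prefix. The actual run therefore makes at least
\[
  L_Q(\DD_L)-s\,2^{1-4a}\ \ge\ L_Q(\DD_L)-4^{-a}
\]
expected mistakes there.

\smallskip\noindent\emph{Part III: the last $D$ rounds.}
A learner for $\DD_R$ can simulate the entire actual run after drawing $(G,u)$, $\CC$ and $E$ itself. Given $f$, it queries $x\mapsto f(u,E(x))$. This objective is strict, with reference $X_S\oplus y_S$, where $y$ denotes the last $D$ reference labels of $f$. It compares the resulting trace with the best point of the known set $G\times\CC$ and returns the better one.

The simulator knows all labels outside the $r$ embedded coordinates. On those coordinates, which occur in their original order, it translates predictions and labels by XOR with $X_S$. Each of its mistakes is a mistake of the simulated learner in the last $D$ rounds. These rounds thus contribute at least $L_Q(\DD_R)$. Adding the prefix bound proves the lemma.
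\end{proof}

\section{Recursive amplification}\label{sec:recursion}

\begin{theorem}[Lower bound]\label{thm:lower}
With the parameters of Section~\ref{sec:model}, suppose that $k\ge36J$, $Q\ge1$ and $(T+1)Q\le2^q$. Then
\[
  \MM(T,N,Q)\ \ge\ (144J)^{-(J+1)}R(T,n,q).
\]
\end{theorem}

\begin{proof}
For $x\ge1$, write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$. Set
\[
  d=\Bigl\lfloor\frac n{18J}\Bigr\rfloor_2,\qquad
  b=\lfloor d/q\rfloor_2,\qquad
  b_1=\lfloor\min\{b,\kappa\}\rfloor_2,\qquad b_2=\cdots=b_J=b.
\]
These are well defined because $d\ge n/(36J)\ge q$, and they satisfy
\begin{equation}\label{eq:b}
  \frac k{72J}\le b\le k,\qquad \frac\kappa{72J}\le b_1\le\kappa.
\end{equation}
Each $a_j:=d/b_j$ is a power of two with $q\le a_j\le d$.

Let $\DD_0$ consist of the class $\cube^d$ with a uniform target. Its horizon is $t_0=d$, and every learner makes $d/2$ expected mistakes on it. To form $\DD_j$, start from the problem with no rounds and compose $b_j$ times on the right with $\DD_{j-1}$. Each composition uses
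\[
  r=t_{j-1},\qquad a=a_j,\qquad D=t_{j-1}^2/a_j,\qquad m=2^{16a_j}.
\]
Here $D$ is an integer and $D\ge r$, since $t_{j-1}\ge d\ge a_j$ are powers of two.

\emph{Horizon.} We have $t_j=b_jD=b_j^2t_{j-1}^2/d$. By \eqref{eq:tau} and \eqref{eq:b}, induction gives $t_j\le d\tau_j\le T$. Since $T\le2^q\le2^{a_j}$, Lemma~\ref{lem:compose} applies to every composition with budget $2^q$.

\emph{Class size.} Level $j$ multiplies the bound on the class size by at most $(m+1)^{b_j}\le2^{17d}$. The final classes have at most $2^{(17J+1)d}\le N$ traces.

\emph{Mistakes.} Lemma~\ref{lem:compose} gives $L_{2^q}(\DD_j)\ge b_j\bigl(L_{2^q}(\DD_{j-1})-4^{-q}\bigr)$. Also $36J\le T\le2^q$, so $J4^{-q}\le d/4$. Therefore
\[
  L_{2^q}(\DD_J)\ \ge\ \Bigl(\frac d2-J4^{-q}\Bigr)\prod_{j=1}^Jb_j
  \ \ge\ \frac n{144J}\cdot\frac{k^{J-1}\kappa}{(72J)^J}.
\]
The theorem follows from \eqref{eq:yao}.
\end{proof}

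\section{Sampling and localizing a cell}\label{sec:cells}

Fix an interval $I\subseteq[T]$, reference labels $y$, and $\lambda=2^{-g}$ for an integer $g\ge1$. Let $\pi$ be the law of a set $B\subseteq I$ that contains each element independently with probability $\lambda$. For a nonempty $V\subseteq\cube^T$, define
\[
  V[B]=\{h\in V:h_B=y_B\},\qquad Z(V)=\pi\{B:V[B]\ne\varnothing\}.
\]
We call $V[B]$ a \emph{cell}, and call $B$ \emph{feasible} if its cell is nonempty. The quantity $Z(V)$ replaces the cardinality used by halving. It is monotone and subadditive in $V$, and $Z(\{h\})=(1-\lambda)^{\dist_I(h,y)}$.

Although $Z(V)$ may be exponentially small, one monotone query suffices to sample a feasible set.

\begin{lemma}[Sampling a cell]\label{lem:sample}
Let $V=\HH\cap P$ be nonempty, where $P$ is a known subcube. With one query, a learner can draw a feasible $B$ and a member of $V[B]$ so that, for every family $\mathcal B$ of feasible sets,
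\[
  \PP(B\in\mathcal B)\ \ge\ \frac{\pi(\mathcal B)}{8Z(V)}.
\]
\end{lemma}

\begin{proof}
For $\omega\in(\cube^g)^I$, let $B(\omega)=\{i:\omega_i=0^g\}$. A uniform $\omega$ gives the law $\pi$. Regard these strings as distinct elements of a field of order $2^{g|I|+1}$, and number the field elements from zero. For independent uniform field elements $\alpha,\alpha'$, let $\xi(\omega)$ be the number assigned to $\alpha\omega+\alpha'$. These numbers are uniform and pairwise independent. Consider
\begin{equation}\label{eq:loss}
  f(h)=\min\{\xi(\omega):h\text{ agrees with }y\text{ on }B(\omega)\}.
\end{equation}
The minimum exists because $B(\omega)$ can be empty. An additional error only removes candidates, so $f$ is monotone with reference $y$.

Use Lemma~\ref{lem:basic} to find a minimizer $h$ of $f$ over $V$. Output $h$ and $B(\omega)$ for an $\omega$ attaining $f(h)$. This $\omega$ minimizes $\xi$ over the set $\Omega$ of strings with feasible $B(\omega)$.

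Choose a power of two $\eta\in(1/(4|\Omega|),1/(2|\Omega|)]$, and call the first $\eta$-fraction of the field elements \emph{small}. The field size makes their number an integer. By pairwise independence, each $\omega\in\Omega$ is the only member of $\Omega$ with a small value with probability at least $\eta-|\Omega|\eta^2\ge1/(8|\Omega|)$. It is then selected. Summing over the strings with $B(\omega)\in\mathcal B$ gives the claim.
\end{proof}

The next lemma is the main step of the upper bound. It controls all members of a cell at once, with no union bound over the class. Such a union bound would require a distance of order $n/\lambda$, whereas the matching rate needs $q/\lambda$.

\begin{lemma}[Localization]\label{lem:local}
Fix $h^\circ\in\cube^T$, $W\subseteq I$ and $\Delta\ge0$. Let $\mathcal B$ be the family of sets $B$ for which $V[B]$ contains both
\begin{enumerate}
\item[(i)] a trace that agrees with $h^\circ$ on $W$, and
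\item[(ii)] a trace $h$ with $|\{i\in W:h_i=y_i\ne h^\circ_i\}|\ge\Delta$.
\end{enumerate}
Then $\pi(\mathcal B)\le(1-\lambda)^\Delta Z(V)$.
\end{lemma}

\begin{proof}
Let $U=\{i\in W:y_i\ne h^\circ_i\}$. Let $\mathcal E$ be the event that $V[B\setminus U]$ contains a trace as in (ii). It is determined by $B\setminus U$, which is independent of $B\cap U$. Condition (i) forces $B\cap U=\varnothing$, and condition (ii) implies $\mathcal E$. Hence
\[
  \pi(\mathcal B)\le\pi(\mathcal E)(1-\lambda)^{|U|}.
\]
Now fix a value of $B\setminus U$ for which $\mathcal E$ holds, and a trace $h$ witnessing it. This trace differs from $y$ on at most $|U|-\Delta$ elements of $U$. If $B$ avoids those elements, then $h\in V[B]$. Hence
\[
  Z(V)\ge\pi(\mathcal E)(1-\lambda)^{|U|-\Delta}.
\]
Comparing the two displays proves the lemma.
\end{proof}

\section{The recursive learner}\label{sec:learner}

A \emph{task of diameter $\rho$} consists of an interval $I$ of rounds and a known subcube $P$ such that $K=\HH\cap P$ is nonempty and $\dist_I(h,h')\le\rho$ for all $h,h'\in K$. A \emph{$(\rho,M,Q)$-solver} predicts the rounds of any such task, with two guarantees. It makes at most $Q$ queries per round, whatever the labels. It makes at most $M$ expected mistakes whenever the labels on $I$ are those of a fixed $h^\circ\in K$.

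Write $V_t$ for the members of $K$ that agree with the labels on the rounds of $I$ before $t$. Lemma~\ref{lem:basic} lets a solver optimize over $V_t$ and over its cells. If $V_t$ becomes empty, the solver predicts $0$ from then on.

We use two standard facts. First, the maximum of at most $N$ random variables, each a sum of at most $\rho$ independent uniform signs, has expectation at most $\sqrt{2\rho\ln N}\le\frac32\sqrt{\rho n}$. Second, weighted majority over $\nu$ experts makes at most $3(m^*+\log\nu)$ mistakes on any sequence on which some expert makes $m^*$ mistakes \citep{lw}.

\subsection{The last level}

The last level is random playout \citep{cs}. We include the short proof to record its dependence on the diameter.

\begin{lemma}[Random playout]\label{lem:playout}
For every $\rho$ there is a $(\rho,3\sqrt{\rho n},1)$-solver.
\end{lemma}

\begin{proof}
In round $t$, draw fresh uniform signs $(\sigma_i)_{i\in I}$, maximize $\sum_{i\in I\setminus\{t\}}\sigma_ih_i$ over $V_t$, and predict bit $t$ of the maximizer. Define $\Phi(V)=\EE\max_{h\in V}\sum_{i\in I}\sigma_ih_i$. Subtracting the mean-zero score of one member shows that $0\le\Phi(V)\le\frac32\sqrt{\rho n}$ for nonempty $V\subseteq K$.

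Let $G_t$ be the maximum of the queried sum over $V_t\setminus V_{t+1}$ minus its maximum over $V_{t+1}$, with $\max\varnothing=-\infty$. A mistake requires $G_t\ge0$. Restoring coordinate $t$ changes this difference by an independent uniform sign, so
\[
  \Phi(V_t)-\Phi(V_{t+1})=\EE\max\{G_t+\sigma_t,0\}\ge\tfrac12\PP(G_t\ge0).
\]
Summing over $t\in I$ proves the bound.
\end{proof}

\subsection{Reducing the diameter}

\begin{lemma}[One level of recursion]\label{lem:step}
Let $\rho\ge k^2n$ and $\rho'=256q\sqrt{\rho/n}$. If there is a $(\rho',M',Q')$-solver with $M'\ge q+5$ and $Q'\ge T$, then there is a $(\rho,\,49kM',\,2^{q+7}Q')$-solver.
\end{lemma}

\begin{proof}
Put $\theta=\sqrt{n/\rho}\le1$ and $\nu=2^{q+4}$. Let $\lambda$ be the power of two in $(\theta/4,\theta/2]$. Since $2^{-2\lambda}\le1-\lambda\le2^{-\lambda}$ for $\lambda\le1/2$, we have
\begin{equation}\label{eq:lambda}
  1-\lambda\ge2^{-\theta},\qquad
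  (1-\lambda)^{\rho'/32}\le2^{-2q},\qquad \rho'\ge256n.
\end{equation}

\smallskip\noindent\emph{The algorithm.}
Draw uniform reference labels $y$ once, and proceed in phases. A phase starting in round $s$ does the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:sample} independently $\nu$ times to $V_s$. This gives cells $K_1,\ldots,K_\nu$ and members $c_i\in K_i$.
\item For each $i$, find the last round $e_i\in I$ such that $\dist_{[s,e_i]}(h,c_i)\le\rho'/2$ for all $h\in K_i$. Distance from $c_i$ is an affine function of $h$, so at most $T$ queries suffice. Start the given solver, with fresh randomness, on $K_i$ and $[s,e_i]$. This task has diameter $\rho'$.
\item Call cell $i$ \emph{active} in round $t$ if $t\le e_i$ and $K_i\cap V_t\ne\varnothing$. Predict by weighted majority over the $\nu$ solvers, where the solver of an inactive cell is stopped and predicts $0$. Start a new phase in the first round with no active cell.
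\end{enumerate}
All cells are active in round $s$, and an inactive cell stays inactive. One query tests activity. Each round therefore costs at most $\nu(Q'+T+3)\le2^{q+7}Q'$ queries.

Now suppose that the labels come from $h^\circ\in K$. The analysis has four steps.

\smallskip\noindent\emph{Step 1: The reference labels.}
Let $\Gamma=\log\bigl(Z(K)/Z(\{h^\circ\})\bigr)\ge0$. By subadditivity and \eqref{eq:lambda},
\[
  \Gamma\le n+\theta\max_{h\in K}\bigl(\dist_I(h^\circ,y)-\dist_I(h,y)\bigr).
\]
Each difference is a sum of at most $\rho$ independent uniform signs. Thus
\begin{equation}\label{eq:Gamma}
  \EE\Gamma\le n+\tfrac32\theta\sqrt{\rho n}\le3n.
\end{equation}
Call $y$ \emph{balanced} if the following holds for all $h\in K$ and $t\in I$: whenever $h$ and $h^\circ$ differ in at least $\rho'/8$ rounds of $I$ before $t$, the vector $y$ agrees with $h$ in at least $\rho'/32$ of those rounds. By Hoeffding's inequality, $y$ is unbalanced with probability at most
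\[
  NTe^{-\rho'/64}\le T2^{-3n}\le1/T.
\]
This event contributes at most one expected mistake. Fix a balanced $y$ from now on.

\smallskip\noindent\emph{Step 2: Progress in one phase.}
Condition on the history before a phase starting in round $s$. Let $t\ge s$ be the last round of $I$ with $Z(V_t)\ge2^{-q}Z(V_s)$. Call the phase \emph{successful} if it includes round $t$.

The sets $B$ whose cell $V_s[B]$ meets $V_t$ have total $\pi$-measure $Z(V_t)$. Discard those whose cell also contains a trace at distance at least $\rho'/8$ from $h^\circ$ on $W=[s,t-1]$. Members of $V_s$ agree with $h^\circ$ on the earlier rounds of $I$. By balance, every discarded set therefore satisfies both conditions of Lemma~\ref{lem:local} with $V=V_s$ and $\Delta=\rho'/32$. By \eqref{eq:lambda}, the remaining sets have measure at least
\[
  (2^{-q}-2^{-2q})Z(V_s)\ge2^{-q-1}Z(V_s).
\]
For a remaining set, every member of its cell is within distance $\rho'/8+1\le\rho'/4$ of $h^\circ$ on $[s,t]$. Any two members are then within distance $\rho'/2$ there, so the cell is active in round $t$ if it is sampled.

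By Lemma~\ref{lem:sample}, each sample is such a set with probability at least $2^{-q-4}=1/\nu$. Hence the phase succeeds with conditional probability at least $1-1/e\ge1/2$.

\smallskip\noindent\emph{Step 3: The number of phases.}
If a successful phase is followed by a phase starting in round $s'$, then $s'>t$, and so $Z(V_{s'})<2^{-q}Z(V_s)$. The potential never increases and stays between $Z(K)$ and $Z(\{h^\circ\})$. Thus at most $1+\Gamma/q$ phases succeed. By Step~2, the expected number of phases is at most $2(1+\Gamma/q)$.

\smallskip\noindent\emph{Step 4: Mistakes within a phase.}
Condition also on the sampled cells and their members $c_i$. These determine the last round $t'$ of the phase and a cell $K_i$ that is active in that round. Neither depends on the randomness of the solvers started in the phase.

Some member of $K_i$ agrees with the labels on $[s,t'-1]$. On those rounds, solver $i$ behaves exactly as if that member supplied all its labels. It therefore makes at most $M'+1$ expected mistakes on $[s,t']$. Weighted majority makes at most $3(M'+q+5)\le6M'$ expected mistakes in the phase.

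Summing over phases and averaging over $y$ with \eqref{eq:Gamma}, the expected total is at most $12(1+3k)M'+1\le49kM'$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
With the parameters of Section~\ref{sec:model},
\[
  \MM\bigl(T,N,2^{(q+7)(J-1)}T^2\bigr)\ \le\ 768\cdot49^{J-1}R(T,n,q).
\]
\end{theorem}

\begin{proof}
Set $\rho_j=2^{16}n\tau_j$. Lemma~\ref{lem:playout} gives a $(\rho_1,768n\kappa,T)$-solver. For $2\le j\le J$, equation \eqref{eq:tau} gives $\rho_j\ge k^2n$ and
\[
  256q\sqrt{\rho_j/n}=2^{16}qk\tau_{j-1}=\rho_{j-1}.
\]
Apply Lemma~\ref{lem:step} $J-1$ times. Since $\rho_J\ge T$, the resulting solver applies to the whole class on $I=[T]$.
\end{proof}

\section{Matching the rates}\label{sec:rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=\lfloor T^\beta\rfloor$ and $J_\beta=\lfloor\log(1+1/\beta)\rfloor$, so that
\[
  2^{J_\beta}-1\le1/\beta<2^{J_\beta+1}-1.
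\]
Suppose that $q=\Theta(\log T)$. The first inequality gives $k^{2^{J_\beta}}\le nT/q^2=k^2T/n$. The second gives $k^2T/n<k^{2^{J_\beta+1}}$ for large $T$. Hence \eqref{eq:J} selects $J=J_\beta$, and $R(T,n,q)$ has the order stated in \eqref{eq:main}.

For the lower bound, apply Theorem~\ref{thm:lower} with $q=\lceil(C+2)\log T\rceil$. Its hypotheses hold for large $T$ because $k\to\infty$. For the upper bound, apply Theorem~\ref{thm:upper} with $q=\lfloor(\log T)/J_\beta\rfloor$. That learner makes at most $T^3$ queries for large $T$.

Finally, if $\beta>1/3$, then $J=1$ and $R=\sqrt{Tn}$. If $\beta\le1/3$, the term $j=2$ in \eqref{eq:R} gives $R/\sqrt{Tn}\le(n^3/(Tq^2))^{1/4}\to0$.
\end{proof}

The same two theorems apply when the depth grows with $T$.

\begin{theorem}[Small classes]\label{thm:small}
Fix $p>1$ and $C\ge3$, and let $\log N=\lfloor(\log T)^p\rfloor$. Then
\[
  \MM(T,N,T^C)=(\log T)^{(p-1+o(1))\log\log T}.
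\]
\end{theorem}

\begin{proof}
Use $q=\lceil(C+2)\log T\rceil$ in Theorem~\ref{thm:lower} and $q=\lfloor\log T/(2\log\log T)\rfloor$ in Theorem~\ref{thm:upper}. In both cases $\log k=(p-1+o(1))\log\log T$, and \eqref{eq:J} gives $J=(1+o(1))\log\log T$. For large $T$, it follows that $k\ge36J$ and that the learner makes at most $T^3$ queries. By \eqref{eq:R}, $\log R=(p-1+o(1))(\log\log T)^2$. The prefactors in the two theorems change the logarithm by $O(J\log J)=o((\log\log T)^2)$.
\end{proof}

For $\log N=\Theta((\log T)^2)$, \citet[Theorem~8.1]{wu} proves that weighted ERM can require $\exp(\Omega(\log T/\log\log T))$ mistakes. Theorem~\ref{thm:small} shows that monotone losses do far better at this scale, although they still cannot achieve any fixed power of $\log N$.

\begin{remark}[Larger budgets]\label{rem:budget}
Let $n=\lfloor T^\beta\rfloor$ and $Q=2^{\lfloor T^\delta\rfloor}$ with $0<\delta<\beta$. For $q=\Theta(T^\delta)$, the depth $J$ is bounded in terms of $\beta$ and $\delta$, so both theorems apply with suitable values of $q$ of this order. By \eqref{eq:R}, changing $q$ by a constant factor changes $R$ by a constant factor. Hence $\MM(T,N,Q)=\Theta(R(T,n,\lfloor T^\delta\rfloor))$. The square-root rate persists exactly when $\delta\le(3\beta-1)/2$.
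\end{remark}

\begin{remark}[Exactly $N$ traces]
The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:small} also hold for classes of exactly $N$ traces, as in Wu's formulation. Replace $d$ by $d/2$ in Section~\ref{sec:recursion}. With this new $d$, perform one more composition with $r=n$, $a=d$ and $D=\lceil n^2/d\rceil=o(T)$. Its first branch has at most $2^{(17J+17)d}<N$ traces. Add points of $\cube^n$ to $F$ until \eqref{eq:compose} has exactly $N$ traces, and choose any $v\in F$. Parts~I and~II of Lemma~\ref{lem:compose} use nothing about $F$ except $E(F)\subseteq\Sigma$, so the mistakes in the prefix are retained.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Transductive learning with an oracle.}
The transductive model goes back to \citet{bkm}. \citet{kk} connected it to batch optimization, and \citet{cs} obtained the square-root rate by random playout. \citet{ahr} proved lower bounds for ERM and consistency oracles at budgets linear in $T$, and \citet{li} studied the effect of the oracle's selection rule. \citet{wu} proved the square-root lower bound for every polynomial budget and real linear objectives. \citet{hk} established limits of optimization oracles outside the transductive setting. We know of no earlier mistake lower bound for the oracle \eqref{eq:oracle}, and of no earlier learner that uses it to beat the square-root rate.

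\paragraph{Losses that are not sums.}
\citet{joachims} studied direct optimization of performance measures that depend on the whole prediction vector. \citet{narasimhan} reduced several families of such measures to cost-sensitive classification in the statistical setting. Together with Wu's theorem, Theorem~\ref{thm:main} shows that monotone losses give an online learner strictly more power than cost-sensitive classification exactly when $\beta\le1/3$.

\paragraph{Tools.}
The second-moment calculation in Lemma~\ref{lem:hiding} is standard in the detection of hidden subsets; see \citet{abdl}. Counting answer sequences, as in Lemma~\ref{lem:compose}, is the description-length argument of adaptive data analysis \citep{dwork}. Our cells are buckets of the coordinate-sampling hash of \citet{im}. The sublevel sets of \eqref{eq:loss} are random monotone DNFs in the spirit of \citet{talagrand}, and Lemma~\ref{lem:sample} uses the isolation argument of \citet{vv}. Sampling consistent hypotheses with a strong oracle in order to imitate halving goes back to \citet{bshouty}.

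\section{Discussion and open problems}\label{sec:discussion}

Concealing an embedded class $F$ from linear queries costs about $(r/D)\log|F|$ bits of class size in Wu's construction, in addition to the cost of the query budget. Against monotone losses, Lemma~\ref{lem:hiding} charges $r^2/D$ bits. The two costs agree when $F$ is a full cube, and a single level of full cubes reaches the square-root rate when $\beta>1/3$. At later levels $\log|F|$ is much smaller than $r$. Theorem~\ref{thm:upper} shows that no other construction avoids the resulting loss.

\begin{remark}[Monotonicity is necessary]
If arbitrary objectives are allowed, the learner can rank $\cube^T$ uniformly at random and follow the first consistent trace. It errs in round $t$ with probability $1-|V_{t+1}|/|V_t|\le\ln(|V_t|/|V_{t+1}|)$, for a total of at most $\ln N$. The same happens if a monotone loss may be applied to a sample that lists each instance with both labels. The error sets of distinct traces are then incomparable, so monotonicity imposes no condition.
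\end{remark}

\paragraph{Open questions.}
For $\beta>1/3$, Theorem~\ref{thm:main} determines the rate for every family of monotone losses that contains weighted ERM. For $\beta\le1/3$, the rate of such a family lies between \eqref{eq:main} and $\sqrt{T\log N}$. We do not know where losses computable in polynomial time fall in this range. It is also open whether comparable lower bounds hold for graph-cut regularization. Those objectives are not monotone, and they are not closed under the partial minimization used in Part~I of Lemma~\ref{lem:compose}.

\end{document}
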